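# Learning Bounded-Treewidth Augmented Naive Bayes Models with a Fixed Number of Hidden Classes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier work has established guarantees for learning the augmented naive Bayes classifier (ANB) as a generative model from complete data. However, when the class variable is hidden, the features follow a mixture of Bayesian networks and the usual scores no longer decompose. Even for mixtures of trees, known efficient methods require conditions such as full rank or separation of the components. This paper shows that no such condition is needed to learn the feature distribution. We assume only that the data follow a mixture of $r$ networks of treewidth at most $k$, where $r$ and $k$ are fixed. The structures are unknown and may differ between classes, and the probability tables may contain zeros. For $n$ features with at most $q$ states, the proposed method attains total variation error $\varepsilon$ with time and sample size polynomial in $n$, $q$, and $1/\varepsilon$. Its output can be evaluated and sampled, but it is not itself a mixture of $r$ networks. As a consequence, classifiers with bounded treewidth and one hidden variable with a fixed number of states can be learned to within $\varepsilon$ of the Bayes error in polynomial time.

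## 1. Introduction

The naive Bayes classifier treats the features as independent within each class. Friedman et al. (1997) relaxed this restriction by adding edges among the features. This gives the augmented naive Bayes classifier (ANB) and, when the added edges form a tree, the tree-augmented naive Bayes classifier (TAN). They also studied multinets, in which each class has its own structure.

Sugahara and Ueno (2021) reported that generative learning of Bayesian network classifiers is competitive with discriminative learning when the structure is optimized exactly. Under assumptions on the true structure, they also proved that the exactly learned ANB asymptotically gives the true class posterior. Their algorithm relies on complete data, for which the marginal likelihood decomposes into local scores.

However, a principal reason for choosing a generative model is that it remains meaningful when a variable is unobserved. The class labels may be unavailable, or a hidden cause may affect both the class and the features. In either case the data follow a mixture of networks. The score then fails to decompose, and a single network on the observed variables generally needs exponentially many parameters. Therefore, such models are usually fitted by the EM algorithm, as in the mixtures of trees of Meilă and Jordan (2000), with no guarantee of approaching the true distribution.

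For naive Bayes, this difficulty has been resolved. Feldman et al. (2008) learned every mixture of a fixed number of product distributions in polynomial time, and Chen and Moitra (2019) improved the exponent. For networks with edges, the known methods impose rank, separation, or genericity conditions (Anandkumar et al., 2012; Gordon et al., 2023; Mazaheri et al., 2023). We know of no earlier polynomial-time guarantee for mixtures of trees that is free of such conditions.

To close this gap, we propose a method that learns every mixture of a fixed number of bounded-treewidth networks in polynomial time. It needs no knowledge of the structures or of a variable order. The degrees may be unbounded, and the union of the structures may have unbounded treewidth. The method estimates the distribution rather than the parameters, which need not be identifiable.

The main idea is a dichotomy that holds at every instance and for every pair of classes. Either fixing a bounded number of features makes the two classes nearly identical, or many small, independent tests distinguish them. In the first case we merge the classes. In the second case the tests serve as substitutes for the missing label. Thus, every instance belongs to a simple event on which the mixture can be taken apart. We learn a model on each such event and then join the models.

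The exponent of the running time grows rapidly with the number of classes. The result therefore establishes tractability rather than a practical algorithm, and we report no experiments.

## 2. Background

This section fixes the notation and states the learning problem.

### 2.1 Bayesian Network

Let $V=\{1,\dots,n\}$ index variables with values in $[q]=\{1,\dots,q\}$, where $n,q\ge2$. For functions on $[q]^n$, write $\|g\|=\sum_x|g(x)|$ and $\langle g,g'\rangle=\sum_xg(x)g'(x)$. The marginal of a distribution $Q$ on $F\subseteq V$ is $Q_F$. A conditional distribution given an event of probability zero may be chosen arbitrarily.

A *cylinder* is an event that fixes the values of a set of variables, called its *support*. Its *order* is the size of the support. The whole space is the cylinder of order zero.

A *tree decomposition* of an undirected graph $G$ is a tree whose nodes carry sets of vertices, called *bags*. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The graph has *treewidth* at most $k$ if it has such a decomposition with bags of size at most $k+1$. Throughout, $k\ge1$.

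**Definition 1.** A distribution *factorizes* over $G$ if it is a product of nonnegative functions on cliques of $G$. It has *width at most $k$* if it factorizes over a graph of treewidth at most $k$.

A Bayesian network factorizes over its moral graph, and its treewidth means the treewidth of that graph. We use the following standard facts.

**Theorem 1** (see Lauritzen, 1996). *Let $Q$ factorize over a graph $G$ of treewidth at most $k$.*

1. *If $Q(x_W)>0$, then given $x_W$ the remaining variables factorize over $G-W$. In particular, the connected components of $G-W$ are conditionally independent.*
2. *There are an order of $V$ and sets $\mathrm{Pa}_i$ of at most $k$ predecessors of $i$, depending only on $G$, such that $Q(x)=\prod_iQ(x_i\mid x_{\mathrm{Pa}_i})$. The families $F_i=\{i\}\cup\mathrm{Pa}_i$ are cliques of a supergraph of $G$ of treewidth at most $k$.*

By perturbing the tables in part 2, we see that every distribution of width at most $k$ is a limit of strictly positive distributions of width at most $k$.

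The next two lemmas are also standard. A Hellinger version of (2) is due to Daskalakis and Pan (2017).

**Lemma 1.** *For distributions $Q,Q'$ of a pair $(a,b)$,*
$$\sum_bQ(b)\,\|Q(\cdot\mid b)-Q'(\cdot\mid b)\|\le2\|Q-Q'\|.\tag{1}$$
*If $Q,Q'$ factorize over the same graph, with families $F_i$ as in Theorem 1, then*
$$\|Q-Q'\|\le2\sum_i\|Q_{F_i}-Q'_{F_i}\|.\tag{2}$$

**Proof.** Inequality (1) follows from
$$Q(b)\{Q(a\mid b)-Q'(a\mid b)\}=\{Q(a,b)-Q'(a,b)\}+\{Q'(b)-Q(b)\}Q'(a\mid b).$$
For (2), replace the conditional tables of $Q$ by those of $Q'$ one at a time, starting from the last, and apply (1) to each replacement. ∎

**Lemma 2.** *Let $\nu$ be a probability distribution on the vertices of $G$, and let $\beta>0$. In any tree decomposition of $G$, there is a union $S$ of fewer than $1/\beta$ bags such that every component of $G-S$ has $\nu$-mass at most $\beta$.*

**Proof.** Root the tree. Repeatedly choose a lowest node whose subtree contains undiscarded vertices of total mass greater than $\beta$. Add its bag to $S$ and discard all vertices appearing in its subtree. There are fewer than $1/\beta$ steps.

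If a component of $G-S$ meets a chosen subtree, consider the first such subtree. The component avoids the bag at its root, so it lies in the subtree of a single child and was entirely undiscarded at that time. Its mass is therefore at most $\beta$. The vertices that are never discarded also have total mass at most $\beta$. ∎

### 2.2 Bayesian Network Classifiers with a Hidden Class Variable

Let $H\in[r]$ be a class variable that is never observed.

**Definition 2.** An *$(r,k)$-mixture* is a distribution $P=\sum_{h=1}^r\pi_hP_h$, where $\pi$ is a probability vector and each $P_h$ factorizes over a graph $G_h$ of treewidth at most $k$.

The feature distribution of an ANB with $r$ classes is an $(r,k)$-mixture if the network among its features has treewidth at most $k$. The case $k=1$ includes TANs, mixtures of different trees, and mixtures of time-inhomogeneous Markov chains. The learner receives $n,q,r,k$ and independent samples from $P$. Arithmetic operations and draws from a finite probability table have unit cost.

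Earlier methods for mixtures of networks aim to identify the components. Anandkumar et al. (2012) assume that the variables have more than $r$ states, that certain probability matrices satisfy rank conditions, and that some variable is independent of all others given $H$. Gordon et al. (2023) assume a known structure of bounded degree and nondegenerate components. Mazaheri et al. (2023) recover a structure of bounded degree for generic parameters. These results allow some graphs of large treewidth, so our theorem does not contain them.

Without conditions of this kind, identification is impossible.

**Example 1.** Fix $v\in\{-1,1\}^n$. Draw $H\in\{-1,1\}$ and a position $u\in V$ uniformly and independently. Set $X_i=\text{before}$ for $i<u$ and $X_i=\text{after}$ for $i>u$. Set $X_u=Hv_u$ with probability $3/4$ and $X_u=-Hv_u$ otherwise. Within each class the features form a Markov chain. The $2^n$ choices of $v$ give different class posteriors but the same feature distribution.

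In this example, no method can separate the classes globally. Nevertheless, fixing the single feature that carries a sign makes the two classes identical. Which feature must be fixed depends on the instance. Section 4 develops this observation into a general method.

## 3. Learning One Network from Frequency Tables

We first need a learner for $r=1$ that uses only small marginal tables. We group variables by local independence tests, following Chechetka and Guestrin (2007). We then recurse on balanced separators, as in Robertson and Seymour (1995); see also Narasimhan and Bilmes (2004). Allowing auxiliary copies of variables lets us dispense with assumptions on the strength of the edges.

Put
$$d=3k+6,\qquad\kappa=400kn^3.$$
The input consists of $\eta>0$ and a probability table $\tilde Q_F$ for every $F\subseteq V$ with $|F|\le d$. The tables are *$\eta$-accurate* for $Q$ if $\|\tilde Q_F-Q_F\|\le\eta$ for all such $F$. They need not be consistent with one another.

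For disjoint sets $A,B,S$, define
$$D(A,B\mid S)=\sum_{x_A,x_B,x_S}\bigl|Q(x_A,x_B,x_S)-Q(x_A\mid x_S)Q(x_B,x_S)\bigr|.$$
When $|A\cup B\cup S|\le d$, let $\tilde D$ be the same quantity computed from $\tilde Q_{A\cup B\cup S}$. For $\eta$-accurate tables, (1) gives $|D-\tilde D|\le4\eta$.

Let $|S|\le k+1$. A set $F\subseteq V\setminus S$ with $2\le|F|\le k+1$ is *linked* if $\tilde D(F',F\setminus F'\mid S)>4\eta$ for every nonempty proper subset $F'$. The *$S$-blocks* form the finest partition of $V\setminus S$ that splits no linked set.

**Lemma 3.** *Let $Q$ factorize over a graph $G$ of treewidth at most $k$, and let the tables be $\eta$-accurate. Then every $S$-block lies in one component of $G-S$. Moreover, the distribution $Q^\circ(x)=Q(x_S)\prod_KQ(x_K\mid x_S)$, where $K$ ranges over the $S$-blocks, satisfies*
$$\|Q-Q^\circ\|\le192kn^2\eta.$$

**Proof.** A set meeting two components of $G-S$ has a split with $D=0$, so it is not linked. This proves the first assertion.

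Let $A$ be a block, let $B=V\setminus(S\cup A)$, and write $R=Q(\cdot\mid x_S)$. Expectations below are over $x_S\sim Q_S$. For $F\subseteq V\setminus S$ with $|F|\le k+1$, put
$$e_F=\|R_F-R_{F\cap A}\otimes R_{F\cap B}\|.$$
A set of size between $2$ and $k+1$ that is not linked has a split with $D\le8\eta$. After at most $k$ such splits, $F$ is divided into linked sets and singletons. The product of their marginals is within expected distance $8k\eta$ of $R_F$. Each part lies in $A$ or in $B$. Applying the same bound to the marginals on $F\cap A$ and $F\cap B$, we obtain $\mathbb E e_F\le24k\eta$.

Now draw $X,X'$ independently from $R$. Let $\mu$ be the law of the pairs $(X_i,X'_i)_i$. Let $\mu'$ be their law after the two entries are exchanged at every $i\in B$. Both laws factorize over $G-S$, with state space $[q]^2$.

The distribution $(R_{F\cap A}\otimes R_{F\cap B})^{\otimes2}$ is invariant under the exchange and is within $2e_F$ of $\mu_F$. Hence $\|\mu_F-\mu'_F\|\le4e_F$. The first entries have law $R$ under $\mu$ and law $R_A\otimes R_B$ under $\mu'$. From (2), applied to the families of $G-S$,
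$$\mathbb E\|R-R_A\otimes R_B\|\le8\sum_i\mathbb Ee_{F_i}\le192kn\eta.$$
Finally, split off the at most $n$ blocks one at a time. Marginalization does not increase the norm, so each step costs at most this amount. ∎

The recursive procedure $\mathrm{Build}(U,Z)$ takes disjoint sets with $U\ne\emptyset$ and $|Z|\le2k+4$. It constructs the following rule for generating $x_U$ from $x_Z$.

1. Find $S\subseteq V$ with $|S|\le k+1$ such that each $S$-block contains at most $|Z|/2$ elements of $Z$. Choose $u\in U$, and put $T=Z\cup S\cup\{u\}$.
2. Generate $x_{T\setminus Z}$ from $\tilde Q_T(\cdot\mid x_Z)$.
3. For each $S$-block $K$, put $U_K=(U\cap K)\setminus T$ and $Z_K=S\cup(T\cap K)$. If $U_K\neq\emptyset$, generate $x_{U_K}$ from $x_{Z_K}$ by $\mathrm{Build}(U_K,Z_K)$, independently for different $K$.
4. Return $x_U$ and discard the other generated values.

All choices in Step 1 are made lexicographically. The learned distribution $\hat Q$ is $\mathrm{Build}(V,\emptyset)$. If Step 1 ever fails, $\hat Q$ is the uniform distribution.

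**Theorem 2.** *For any input, $\hat Q$ can be constructed, evaluated, and sampled in time $(nq)^{O(k)}$. If the tables are $\eta$-accurate for a distribution $Q$ of width at most $k$, then $\|\hat Q-Q\|\le\kappa\eta$.*

**Proof.** We have $|T|\le d$ and $|Z_K|\le(k+1)+(k+2)+1=2k+4$. Each call consumes an element of $U$, and the sets $U_K$ are disjoint. Thus there are at most $n$ calls. For a given $x_U$, a call can tabulate its probability of returning $x_U$, for all $x_Z$, from the corresponding tables of its children. This proves the time bounds.

For accurate tables, Step 1 succeeds by Lemma 3 and Lemma 2, with $\beta=1/2$ and $\nu$ uniform on $Z$. The case $Z=\emptyset$ is trivial.

Let $\mathrm{err}(U,Z)$ be the expected $\ell_1$ error of the rule when $x_Z\sim Q_Z$. Under $Q^\circ$, the conditional law of $x_{U\setminus T}$ given $x_T$ is $\prod_KQ(x_{U_K}\mid x_{Z_K})$. Applying (1) to $Q^\circ$ and to $\tilde Q_T$ gives
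$$\mathrm{err}(U,Z)\le384kn^2\eta+2\eta+\sum_K\mathrm{err}(U_K,Z_K).$$
Summing over the calls completes the proof. ∎

The same tables can be accurate for two distributions. Therefore, any $Q,Q'$ of width at most $k$, even on different graphs, satisfy
$$\|Q-Q'\|\le2\kappa\max_{|F|\le d}\|Q_F-Q'_F\|.\tag{3}$$

## 4. Learning ANB with a Hidden Class Variable

The preceding section reduces the learning of one class to the estimation of its small marginal tables. We now estimate those tables without labels by giving signed weights to the samples.

Enumerating a few parameters in order to recover the rest is an idea of Feldman et al. (2008). Conditioning to create independent views of the class appears in Anandkumar et al. (2012) and Gordon et al. (2023). Our main task is to prove that suitable views exist around every instance, after merging classes where necessary.

### 4.1 Learning Procedure

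Define
$$s=2rd+1,\qquad b=6r^2d(k+1)^2,\qquad\alpha=\frac1{2r^4s^2(b+d)},\qquad w=\frac{2r^3d(k+1)}{\alpha}+r^2sb.$$
The numbers $s,b,1/\alpha,w$ are polynomial in $r$ and $k$. Let $\mathcal E$ be the set of cylinders of order at most $w$, and put $L=|\mathcal E|\le(nq+1)^w$. For accuracy $\varepsilon$, set
$$\zeta=\frac{\varepsilon}{18L^2},\qquad\rho=\frac\zeta{4r},\qquad\sigma=\frac{\rho^2}{2\kappa q^d},$$
and
$$\tau=\left(\frac{\sigma}{6r\kappa q^d}\right)^{r^r}.\tag{4}$$

**Definition 3.** A *filter* is a product of at most $r-1$ factors of the form $a1_A+a'(1-1_A)$, where $A$ is a cylinder of order at most $d$ and $|a|,|a'|\le1/\tau$. The empty product is $1$.

Let $\Psi$ be the finite set of filters whose coefficients are multiples of $\sigma\tau^r/(3r)$. Rounding the coefficients toward zero shows that every filter is pointwise within $\sigma/3$ of a member of $\Psi$.

The proposed method consists of four steps.

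1. **Estimate weighted frequencies.** For every $E\in\mathcal E$, every $\psi\in\Psi$, and every cylinder $Y$ of order at most $d$, estimate $\langle1_E\psi1_Y,P\rangle$ to within $\sigma/3$ by a sample mean.

2. **Construct candidates.** For every $E$ and every $(\psi_1,\dots,\psi_s)\in\Psi^s$, let $m(Y)$ be the median of the $s$ estimates for $Y$.
   - Let $\hat c$ be the value of $m$ on the whole space, clipped to $[0,1]$.
   - For each support of size at most $d$, normalize the positive parts of the values of $m$ to obtain a probability table. Use the uniform table if all positive parts are zero.
   - Apply Theorem 2 to these tables with $\eta=\rho/\kappa$, obtaining $\hat Q$.

   A *candidate for $E$* is a sum of at most $r$ of the resulting measures $\hat c\hat Q$. The empty sum is allowed.

3. **Test the candidates.** For each candidate $g$ for $E$ and each candidate $g'$ for any $E'$, form
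$$\Gamma^+=\{x\in E\cap E':g(x)>g'(x)\},\qquad\Gamma^-=(E\cap E')\setminus\Gamma^+.$$
   Estimate $P(\Gamma^\pm)-g(\Gamma^\pm)$ to within $\zeta$, using fresh data and simulation. Accept $g$ for $E$ if all its estimates have absolute value at most $2\zeta$.

4. **Join the candidates.** List the cylinders that have an accepted candidate, and select one such candidate $g_E$ for each. Output $f(x)=g_E(x)$, where $E$ is the first listed cylinder containing $x$. If there is none, put $f(x)=0$.

### 4.2 Finite-Sample Properties of the Proposed Method

We derive the main theorem from five lemmas.

The first lemma makes all boundaries small in several graphs at once. For a single graph, this is the familiar closure under lowest common ancestors. For several graphs, repairing one graph can damage another, so we use a potential function.

**Lemma 4.** *Consider at most $r$ graphs $G_h$ of treewidth at most $k$ on one vertex set. Every set $W_0$ has a superset $W$ with $|W|\le2|W_0|$ such that, for every $h$, every component of $G_h-W$ has at most $6r(k+1)^2$ neighbors in $G_h$.*

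**Proof.** Fix a tree decomposition of each graph with bags of size at most $k+1$. In each tree, assign each vertex a *home* node whose bag contains it. Starting with $W=W_0$, we shall delete tree nodes and add their bags to $W$.

A *piece* is a connected component of one of the trees after the deletions. Its *load* is the number of vertices of $W$ whose home it contains, plus the number of tree edges joining it to deleted nodes. Put $c=2r(k+1)+1$ and
$$\Phi=\sum_{\text{pieces}}(\text{load}-c-1)_+.$$
Initially, $\Phi\le r|W_0|$.

Suppose that a piece has load $\ell>2c$. Weight its nodes by their contributions to the load, and delete a weighted centroid. The new pieces have loads $\ell_j+1$, where $\ell_j\le\ell/2$ and $\sum_j\ell_j\le\ell$. Their contribution to $\Phi$ is
$$\sum_j(\ell_j-c)_+\le\ell-2c.$$
This is immediate if at least two terms are positive. Otherwise, the sum is at most $\ell/2-c\le\ell-2c$.

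The deletion therefore decreases $\Phi$ by at least $c-1=2r(k+1)$. Adding the deleted bag to $W$ increases $\Phi$ by at most $r(k+1)$. Consequently, the process stops after at most $|W_0|/(k+1)$ steps. At that point, $|W|\le2|W_0|$ and all loads are at most $2c$.

Let $K$ be a component of $G_h-W$. The bags meeting $K$ form a connected subtree without deleted nodes, so they lie in one piece. Every neighbor of $K$ belongs to $W$ and to a bag of that piece. Either its home is in the piece, or it belongs to an adjacent deleted bag. Thus $K$ has at most $2c(k+1)\le6r(k+1)^2$ neighbors. ∎

For the next two lemmas, fix an instance $x$ and a set $I\subseteq[r]$. For $h\in I$, let $Q_h$ be a strictly positive distribution that factorizes over a graph $G_h$ of treewidth at most $k$. These distributions are on a common set of at most $n$ variables.

**Definition 4.** A *probe* is a pair $(B,A)$, where $B$ is a set of at most $b$ vertices and $A$ is a cylinder of order at most $d$ whose support is disjoint from $B$. Its *region* is the union, over all $h\in I$, of the components of $G_h-B$ that meet the support of $A$. The probe *$\lambda$-separates* $h$ and $h'$ if
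$$|Q_h(A\mid x_B)-Q_{h'}(A\mid x_B)|\ge\lambda.$$

From Theorem 1, if $W\supseteq B$ and $W$ avoids the region, then
$$Q_h(A\mid x_W)=Q_h(A\mid x_B)\qquad\text{for all }h\in I.\tag{5}$$

The next lemma is the dichotomy described in the introduction. Its proof adapts the duality argument used by Alon (2002) for piercing subgraphs of a tree.

**Lemma 5.** *For distinct $h,h'\in I$ and $\lambda>0$, at least one of the following holds.*

*(i) There is a probability distribution on the probes that $\lambda$-separate $h$ and $h'$, under which each vertex belongs to the region with probability at most $\alpha$.*

*(ii) There is a set $W$ with $|W|\le2r^2d(k+1)/\alpha$ such that*
$$\|Q_h(\cdot\mid x_W)-Q_{h'}(\cdot\mid x_W)\|\le2\kappa q^d\lambda.$$

**Proof.** If there are no variables, (ii) is trivial. Otherwise, suppose that (i) fails. By the minimax theorem for finite games, there is a probability distribution $\nu$ on the vertices that gives mass greater than $\alpha$ to the region of every separating probe. If there is no separating probe, any $\nu$ has this property.

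Apply Lemma 2 to every graph with $\beta=\alpha/(rd)$. Let $W_0$ be the union of the resulting sets, and enlarge it to $W$ by Lemma 4. Then $W$ has the size required in (ii). In each graph, every component left by deleting $W$ has mass at most $\alpha/(rd)$ and at most $6r(k+1)^2$ neighbors.

Let $A$ be a cylinder of order at most $d$ supported outside $W$. Over all the graphs, its support meets at most $rd$ of these components. Let $B\subseteq W$ be the union of their neighbor sets, each taken in its own graph. Then $|B|\le b$.

Each of these components is also a component when only $B$ is deleted from its graph. Hence their union is exactly the region of the probe $(B,A)$. This region avoids $W$ and has mass at most $\alpha$. The probe therefore does not separate $h$ and $h'$, and (5) gives
$$|Q_h(A\mid x_W)-Q_{h'}(A\mid x_W)|<\lambda.$$
Thus all conditional marginals on at most $d$ variables differ in norm by at most $q^d\lambda$. Inequality (3) proves (ii). ∎

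When alternative (i) holds for all pairs, we can isolate each class.

**Lemma 6.** *Suppose that (i) holds, with the same $\lambda$, for every pair in $I$. Then there are a set $B^*$ with $|B^*|\le r^2sb$ and functions $\phi_{h,j}$, for $h\in I$ and $j\in[s]$, with the following properties.*

*Each $\phi_{h,j}$ is a product of $|I|-1$ factors $a1_A+a'(1-1_A)$, where $A$ is a cylinder of order at most $d$ and $|a|,|a'|\le1/\lambda$. Write $Q_h^*=Q_h(\cdot\mid x_{B^*})$. For every cylinder $Y$ of order at most $d$, more than half of the indices $j$ satisfy, for all $h,h'\in I$,*
$$\langle\phi_{h,j}1_Y,Q^*_{h'}\rangle=\begin{cases}Q_h^*(Y)&h'=h,\\0&h'\ne h.\end{cases}\tag{6}$$

**Proof.** For each unordered pair $\{h,h'\}$ and each $j\in[s]$, independently draw a probe $(B_{hh'j},A_{hh'j})$ from the distribution in (i). There are at most $r^2s$ draws.

For two different draws, consider the event that the set $B$ or the support of the first meets the region of the second. Its probability is at most $(b+d)\alpha$. Because $r^4s^2(b+d)\alpha=1/2$, there is an outcome in which none of these events occurs. Fix such an outcome, and let $B^*$ be the union of its sets $B$.

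The set $B^*$ avoids every region. By (5), conditioning on $x_{B^*}$ preserves every separation gap. Furthermore, the components that define each region remain components after $B^*$ is deleted. In any one graph, no such component meets the supports of two different draws. Consequently, each vertex lies in at most $r$ regions.

Define
$$\phi_{h,j}=\prod_{h'\in I\setminus\{h\}}\frac{1_{A_{hh'j}}-Q^*_{h'}(A_{hh'j})}{Q^*_h(A_{hh'j})-Q^*_{h'}(A_{hh'j})}.$$
Every factor has mean $1$ under $Q_h^*$, and the factor indexed by $h'$ has mean $0$ under $Q_{h'}^*$.

The support of $Y$ meets at most $rd$ regions. Hence, for at least $rd+1$ of the $2rd+1$ indices $j$, it avoids all regions with index $j$. For such $j$, the factors and $1_Y$ depend on disjoint collections of components in every graph. By Theorem 1, they are mutually independent under every $Q^*_{h'}$. Multiplying their means proves (6). ∎

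We now alternate between the two cases. We allow signed mixture weights for later use.

**Lemma 7.** *Let $M=\sum_{h=1}^r\pi_hP_h$, where $\sum_h|\pi_h|\le1$ and each $P_h$ is strictly positive of width at most $k$. Let $\sigma\in(0,1)$, and define $\tau$ by (4). For every instance $x$, there are a cylinder $E\in\mathcal E$ containing $x$, a set $I\subseteq[r]$, numbers $c_h$, and filters $\phi_{h,j}$ with the following properties.*

1. *We have $\sum_{h\in I}|c_h|\le1$. The $c_h$ are nonnegative if the $\pi_h$ are.*
2. *We have $\bigl\|M1_E-\sum_{h\in I}c_hP_h(\cdot\mid E)\bigr\|\le\sigma/3$.*
3. *For every $h\in I$ and every cylinder $Y$ of order at most $d$, more than half of the $j\in[s]$ satisfy*
$$\bigl|\langle1_E\phi_{h,j}1_Y,M\rangle-c_hP_h(Y\mid E)\bigr|\le\sigma/3.$$

**Proof.** Define
$$\lambda_r=1,\qquad\lambda_{t-1}=\frac{\sigma\lambda_t^r}{6r\kappa q^d}.$$
Then $\tau\le\lambda_1\le\dots\le\lambda_r$.

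At stage $t$, we maintain a cylinder $E$ containing $x$, a set $I$ of $r-t+1$ classes, and coefficients satisfying property 1, such that
$$\Bigl\|M1_E-\sum_{h\in I}c_hP_h(\cdot\mid E)\Bigr\|\le2\kappa q^d\sum_{u<t}\lambda_u\le\frac{\sigma\lambda_t^r}{3}.\tag{7}$$
At stage 1, $E$ is the whole space and $c_h=\pi_h$. Passing to a smaller cylinder $E'$ preserves (7) and property 1, provided that we multiply each $c_h$ by $P_h(E'\mid E)$.

At stage $t$, apply Lemma 5 with $\lambda=\lambda_t$ to the distributions $P_h(\cdot\mid E)$ on the variables not fixed by $E$.

**Case I: some pair $h,h'$ fails (i).** Fix the additional variables supplied by (ii) at their values in $x$. On the new cylinder, replace the conditional distribution of $h'$ by that of $h$. Add $c_{h'}$ to $c_h$, and remove $h'$ from $I$. The error increases by at most $2\kappa q^d\lambda_t$, so the invariant holds at stage $t+1$.

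**Case II: every pair satisfies (i).** This case occurs by stage $r$, when only one class remains. Fix the variables $B^*$ supplied by Lemma 6 at their values in $x$, and stop. Property 2 follows from (7). The functions of Lemma 6 are filters and are bounded in absolute value by $\lambda_t^{-r}$. Therefore, (6) and (7) give property 3. Here, constraints of $Y$ on previously fixed variables are either redundant or make both terms zero.

Case I occurs fewer than $r$ times, and Case II occurs once. Thus the final cylinder has order at most $w$. ∎

Call a candidate $g$ for $E$ *good* if $\|(g-P)1_E\|\le\zeta$.

**Lemma 8.** *Let $P$ be an $(r,k)$-mixture with strictly positive components. If all estimates in Step 1 have the stated accuracy, then the cylinders having a good candidate cover $[q]^n$.*

**Proof.** Fix $x$ and apply Lemma 7 to $M=P$. For each $h\in I$, round the filters $\phi_{h,1},\dots,\phi_{h,s}$ to members of $\Psi$. Step 2 examines this tuple.

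For every $Y$, more than half of the corresponding estimates are within $\sigma$ of $c_hP_h(Y\mid E)$. Indeed, Lemma 7, rounding, and sampling each contribute at most $\sigma/3$. Therefore, the median satisfies
$$|m(Y)-c_hP_h(Y\mid E)|\le\sigma.$$

If $c_h\ge\rho$, the normalized tables are accurate for $P_h(\cdot\mid E)$ to within
$$2q^d\sigma/\rho=\rho/\kappa.$$
This conditional distribution has width at most $k$. From Theorem 2,
$$\|\hat c\hat Q-c_hP_h(\cdot\mid E)\|\le\sigma+\rho\le2\rho.$$
If $c_h<\rho$, omit class $h$, at a cost of at most $\rho$. The sum of the retained measures is a candidate for $E$. Its error on $E$ is at most $2r\rho+\sigma/3\le\zeta$. ∎

We can now prove the main theorem. Step 3 is a local version of the Scheffé comparison (Devroye and Lugosi, 2001), and the sampler uses the method of Karp et al. (1989) for unions of sets.

**Theorem 3.** *There is a constant $C=r^r\,\mathrm{poly}(r,k)$ with the following property. Let $P$ be any $(r,k)$-mixture on $[q]^n$, and let $\varepsilon,\delta\in(0,1/2)$. The proposed method uses at most*
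$$(nq/\varepsilon)^C\log(1/\delta)$$
*samples and operations. With probability at least $1-\delta$, its output $f\ge0$ and the distribution $\hat P=f/\|f\|$ satisfy*
$$\|f-P\|\le\varepsilon/2,\qquad\|\hat P-P\|\le\varepsilon.$$
*On this event, $f$ can be evaluated in time $(nq/\varepsilon)^C$, and $\hat P$ can be sampled in expected time $(nq/\varepsilon)^C$.*

**Proof.** The quantities $L$, $1/\sigma$, $1/\tau$, $|\Psi|$, and the number of candidates are all at most $(nq/\varepsilon)^{r^r\mathrm{poly}(r,k)}$. Filters are bounded by $\tau^{-r}$. Every candidate has mass at most $r$, and its summands can be evaluated and sampled by Theorem 2.

By Hoeffding's inequality and a union bound, all estimates in Steps 1 and 3 have the stated accuracy with probability at least $1-\delta$, within the claimed resources. For Step 3, we apply this argument conditionally on the candidates. Assume that all estimates are accurate, and suppose first that the components of $P$ are strictly positive.

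Every good candidate is accepted. By Lemma 8, the cylinders listed in Step 4 therefore cover the space.

Next, let $g$ be any accepted candidate for $E$, and let $g'$ be a good candidate for $E'$. For their two test sets,
$$|g(\Gamma^\pm)-g'(\Gamma^\pm)|\le|g(\Gamma^\pm)-P(\Gamma^\pm)|+|P(\Gamma^\pm)-g'(\Gamma^\pm)|\le4\zeta.$$
Consequently, $\|(g-g')1_{E\cap E'}\|\le8\zeta$ and $\|(g-P)1_{E\cap E'}\|\le9\zeta$. There are at most $L$ cylinders $E'$ with good candidates, and they cover the space. Thus every accepted candidate satisfies
$$\|(g-P)1_E\|\le9L\zeta.$$
Summing over the listed cylinders gives $\|f-P\|\le9L^2\zeta=\varepsilon/2$. It follows that $|\|f\|-1|\le\varepsilon/2$, and hence $\|\hat P-P\|\le\varepsilon$.

To remove positivity, take an $(r,k)$-mixture $P'$ with strictly positive components and $\|P-P'\|\le\gamma$. The sample size $N$ does not depend on the distribution. Therefore, under $P$, the event $\|f-P\|\le\varepsilon/2+\gamma$ has probability at least $1-\delta-N\gamma$. Letting $\gamma$ decrease to zero proves the same guarantee for $P$.

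Finally, $f$ is evaluated by scanning the list. To sample, choose a listed $E$ with probability proportional to $\|g_E\|$ and draw $x$ from $g_E/\|g_E\|$. Accept $x$ if $E$ is the first listed cylinder containing it. An accepted draw has law $\hat P$. The acceptance probability is at least $\|f\|/(rL)\ge1/(2rL)$. This completes the proof. ∎

## 5. Learning Classifiers with a Hidden Variable

Theorem 3 concerns density estimation. This section applies it to classification and gives two further consequences.

First, let $X_0$ be an observed class variable. A hidden variable may be adjacent to $X_0$ and to every feature.

**Corollary 1.** *Consider a Bayesian network on $X_0,X_1,\dots,X_n$ and a hidden variable $H$. Suppose that $H$ has at most $r$ states and the other variables have at most $q$ states. Suppose also that deleting $H$ and $X_0$ from the moral graph leaves a graph of treewidth at most $k$.*

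*For fixed $r$ and $k$, polynomially many samples and operations in $n,q,1/\varepsilon,\log(1/\delta)$ suffice to learn, with probability at least $1-\delta$, a classifier whose error exceeds the Bayes error by at most $\varepsilon$. Its estimated class posterior has expected $\ell_1$ error at most $2\varepsilon$.*

**Proof.** Given $H$, the observed variables have width at most $k+1$. Apply Theorem 3 to their joint distribution, and predict $\hat c(x)=\arg\max_cf(c,x)$. Whenever $\hat c(x)$ differs from the Bayes prediction $c^*(x)$,
$$P(c^*,x)-P(\hat c,x)\le|P(c^*,x)-f(c^*,x)|+|P(\hat c,x)-f(\hat c,x)|.$$
Summing over $x$ bounds the excess error by $\|P-f\|$. The posterior estimate is $f(c,x)/\sum_{c'}f(c',x)$, and its error bound follows from (1). ∎

Next, Theorem 3 permits zeros and depends polynomially on $q$. These properties allow a larger treewidth when a common decomposition is known.

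**Corollary 2.** *Fix $r$ and $q$. Suppose that all $r$ components factorize over one graph, and that the learner is given a tree decomposition of it with at most $n$ bags, each of size $O(\log n)$. Then the mixture can be learned, in the sense of Theorem 3, in time polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$.*

**Proof.** Replace each bag by one variable recording its configuration. These variables have polynomially many states. Each component factorizes over the decomposition tree, with zero–one functions on its edges enforcing agreement between bags. Apply Theorem 3 with $k=1$. Restricting $f$ to consistent configurations cannot increase $\|f-P\|$, and the sampler can reject inconsistent configurations. ∎

Finally, the proof shows that marginal tables of bounded order determine the whole mixture distribution. For mixtures of product distributions, this was shown by Chen and Moitra (2019). Kwon et al. (2024) obtained a related result for mixtures of Markov decision processes.

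**Corollary 3.** *There is a number $m$, polynomial in $r$ and $k$ and independent of $n$ and $q$, such that two $(r,k)$-mixtures with the same marginals on all sets of at most $m$ variables are equal.*

**Proof.** Use the constants of Section 4 with $2r$ in place of $r$, and put $m=w+2rd$. Let $M=(P-P')/2$, and fix an instance $x$ and a number $\sigma\in(0,1)$. Perturb the $2r$ components to be strictly positive, changing $M$ by at most $\gamma$ in norm, and apply Lemma 7.

Each function $1_E\phi_{h,j}$ depends on at most $m$ variables, so its inner product with $M$ is zero. Property 3, with $Y$ equal to the whole space, gives $|c_h|\le\sigma/3+\gamma\tau^{-2r}$. Property 2 then gives
$$|M(x)|\le\gamma+\sigma/3+2r\bigl(\sigma/3+\gamma\tau^{-2r}\bigr).$$
The number $\tau$ does not depend on $\gamma$. Letting first $\gamma$ and then $\sigma$ tend to zero proves $M(x)=0$. ∎

## 6. Conclusions

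This study examined generative learning of the ANB when its class variable is hidden. We proved that every mixture of a fixed number of bounded-treewidth networks can be learned in total variation in polynomial time. The networks may have different unknown structures, and no condition on their parameters is needed. In particular, the distribution-learning guarantee known for mixtures of product distributions extends to arbitrary mixtures of a fixed number of trees, with a more general output model. The result also gives a finite-sample guarantee for bounded-treewidth classifiers with one hidden variable with a fixed number of states.

The following problems remain open.

1. The exponent in Theorem 3 is $r^r\mathrm{poly}(r,k)$. Some growth with $r$ is expected, because Chen and Moitra (2019) proved an $n^{\Omega(\sqrt r)}$ statistical query lower bound for mixtures of product distributions. We do not know whether an exponent polynomial in $r$ and $k$ suffices.
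2. The output is a list of local models. We do not know whether a single mixture with a bounded number of bounded-treewidth components can be found in polynomial time.
3. The theorem does not cover networks of bounded in-degree and large treewidth, or data that are far from every $(r,k)$-mixture.
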